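\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\Dist}{\mathsf D}
\newcommand{\vX}{\mathbf X}
\newcommand{\vZ}{\mathbf Z}
\newcommand{\XX}{\mathbb X}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sgn}{sgn}

\title{Variable Selection for GARCH-X Models\\ with and without Exhaustive Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how strong the relevant covariates of a GARCH($p,q$)-X model must be in order to be identified among $d$ candidates from $n$ returns. The strength of a covariate is the average truncated squared log-distance between the true volatility and the closest volatility that omits it. The covariates are nonnegative and adapted, and no stationarity, moment or eigenvalue condition is imposed. We assume fixed orders, nonzero parameters that are at most exponentially large or small, a known lower bound on the mass of the squared innovations near their median, and a known bound $s$ on an effective number of relevant terms. We construct a polynomial-time multiple testing procedure that controls the familywise error rate in finite samples and selects every covariate whose strength exceeds a multiple of $\sqrt{s\log(dn)/n}$. For fixed $s\ge4$ and polynomially many candidates, we prove that the minimax threshold for exact selection is $n^{-2/3+o(1)}$ and that an exhaustive search attains it. If sparse principal component analysis with a negative spike is hard, as has been conjectured, then the threshold for polynomial-time methods is $n^{-1/2+o(1)}$, so that the exponent of our procedure is optimal.
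\end{abstract}

\section{Introduction}

The ARCH model of \citet{Engle} and the GARCH model of \citet{Bollerslev} explain the volatility of a return by its own past. The GARCH-X model adds nonnegative covariates, such as trading volumes, news counts or the squared returns of other assets. Candidate covariates are plentiful. They are also typically persistent, heavy tailed and strongly collinear, which makes it difficult to decide which of them belong in the model.

For a fixed number of covariates the theory is well developed. \citet{HK} study the quasi-maximum likelihood estimator with one possibly nonstationary covariate, and \citet{FT} treat several stationary ones. \citet{PR} and \citet{Ketz} address the boundary and identification problems that arise in testing. Consistent selection has been obtained from penalized criteria by \citet{DK}, and from an adaptive lasso with a root-$n$ consistent first step by \citet{Alami}. \citet{ZS} observe that evaluating a criterion on every subset of covariates soon becomes infeasible. They propose instead to test each coefficient in the full model and to correct for multiplicity, and they analyze this rule for a fixed number of stationary covariates. \citet{ZW} pursue the same idea in a nonparametric ARCH model.

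This proposal raises a question that fixed-dimensional asymptotics cannot answer. When the candidates are so many that exhaustive search is out of reach, can testing replace it, and what is lost? Results for linear regression give only partial guidance. Sign constraints can replace penalties under eigenvalue-type conditions on the design \citep{Meinshausen,SH}. Without such conditions, $\ell_1$-constrained least squares has a prediction error of order $\sqrt{\log d/n}$, provided that the regressors and the $\ell_1$ norm of the coefficients are suitably bounded \citep{GR}. Nonnegativity alone permits the approximate sparse solution of linear systems without sampling noise \citep{BSZ}. On the negative side, \citet{ZWJ}, \citet{BDT} and \citet{KKMR} give conditional lower bounds for prediction in polynomial time. None of these results covers unbounded regressors with multiplicative noise and feedback, or gives a threshold for selection by tests of the individual coefficients.

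In this paper we answer the question in terms of the strength $\Delta_k$ of covariate $k$, which is the distance per observation from the true volatility to the hypothesis $\gamma_k=0$. We fix the orders $p,q$ and work under conditions (C1)--(C3) of Section~\ref{sec.method}. These require a known constant $\kappa$ describing the innovations near their median, a known bound $s$ on an effective number of relevant terms, and nonzero parameters between $2^{-n}$ and $2^n$ with each $\beta_j\le1$. Theorem~\ref{thm.poly} gives a polynomial-time procedure which, with prescribed probability, selects no irrelevant covariate and every covariate with $\Delta_k\gtrsim\sqrt{s\log(dn)/n}$. It holds for arbitrary nonnegative adapted covariates, and for fixed $s$ it is informative as long as $\log d=o(n)$.

For fixed $s\ge4$ and $\kappa\le0.1$, and $d$ polynomial in $n$, Theorems~\ref{thm.poly}--\ref{thm.hard} give the following answer on uniformly consistent selection when all relevant covariates have $\Delta_k\ge n^{-\tau}$.
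\begin{center}
\begin{tabular}{ll}
\hline
$\tau<1/2$ & possible in polynomial time\\
$1/2<\tau<2/3$ & possible by exhaustive search; impossible in polynomial time under (H)\\
$\tau>2/3$ & impossible for every method\\
\hline
\end{tabular}
\end{center}
Here (H) is the hardness assumption of \citet{BDT} for sparse principal component analysis. It is unproved, and it is used only where indicated. The last line is unconditional. It shows that selection can be impossible even when the information $n\Delta_k$ against every false null hypothesis is nearly $n^{1/3}$, far more than the $\log d$ that a multiplicity correction would suggest. Both lower bounds are worst-case statements, proved for specially constructed bounded covariates.

Several known ideas enter the proofs. The procedure uses multiplicative updates in the manner of \citet{Littlestone} and \citet{CMS}, and its analysis uses Maurey's sampling argument \citep{Pisier}. What lets us dispense with conditions on the covariates is to cap them at a multiple of the forecast they themselves produce, and then to set aside a small predictable set of dates. The exhaustive search is estimation by pairwise tests, as in \citet{Birge}. The statistical lower bound builds covariates from product codes \citep{Elias} and from the linear relaxation of decoding \citep{FWK}. The computational lower bound starts from the link between spiked covariances and regression \citep{BPP,BDT,KKMR}, and it uses changes of distribution of the kind developed by \citet{BBH}.

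Section~\ref{sec.method} presents the procedure and its guarantee. Sections~\ref{sec.stat} and~\ref{sec.comp} treat the statistical and the computational threshold. Section~\ref{sec.app} applies the guarantee to price levels and volatility spillovers, and Section~\ref{sec.concl} concludes. The standard facts (F1)--(F5) used in the proofs are stated in the Appendix.

\section{Test Based Variable Selection in Polynomial Time}\label{sec.method}

For $t=1,\dots,n$, with $n\ge2$, let
\begin{equation}\label{model}
\varepsilon_t=\sigma_tw_t,\qquad
\sigma_t^2=\omega+\sum_{i=1}^p\alpha_i\varepsilon_{t-i}^2+\sum_{j=1}^q\beta_j\sigma_{t-j}^2+\gamma^T\vX_{t-1},
\end{equation}
where $\omega>0$ and all other coefficients are nonnegative. The innovations $w_t$ and the covariates $\vX_t=(X_{1,t},\dots,X_{d,t})^T\in[0,\infty)^d$ are adapted to a filtration $(\F_t)$. We condition on $\F_0$, so that initial values are constants. We observe $\varepsilon_{1-p},\dots,\varepsilon_n$ and $\vX_0,\dots,\vX_{n-1}$, but not the initial variances. The orders $p,q\ge0$ are fixed, and everything else may depend on $n$. The aim is to recover $I_0=\{k:\gamma_k>0\}$.

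For fixed $\beta$ the model is linear. Put $D=1+p+q+d$ and
\[
\vZ_t=\big(1,\ \varepsilon_{t-1}^2,\dots,\varepsilon_{t-p}^2,\ 1\{t=1\},\dots,1\{t=q\},\ \vX_{t-1}^T\big)^T\in[0,\infty)^D .
\]
For $b\in[0,1]^q$ let $\vZ_t(b)=\vZ_t+\sum_{i=1}^qb_i\vZ_{t-i}(b)$, with $\vZ_t(b)=0$ for $t\le0$. Then $\sigma_t^2=\phi^T\vZ_t(\beta)$. The entries of $\phi$ are $\omega$, the $\alpha_i$, the initial terms $\sum_{j\ge l}\beta_j\sigma^2_{l-j}$ for $l=1,\dots,q$, and the $\gamma_k$. We impose three conditions, in which $\kappa\in(0,1/2]$ and $s\ge1$ are known.

\begin{description}
\item[(C1)] For all $t$ and $0<x\le1$, both $P(w_t^2\ge e^x\mid\F_{t-1})$ and $P(w_t^2\le e^{-x}\mid\F_{t-1})$ are at most $1/2-\kappa x$.
\item[(C2)] There are constants $\lambda_j\ge0$ with $\sum_{j=1}^D\lambda_j\le s$ such that $\phi_jZ_{t,j}(\beta)\le\lambda_j\sigma_t^2$ almost surely, for all $t$ and $j$.
\item[(C3)] The nonzero entries of $\phi$ lie in $[2^{-n},2^n]$, and those of $\beta$ lie in $[2^{-n},1]$.
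\end{description}

Condition (C1) normalizes the median of $w_t^2$ rather than its mean, as in \citet{PY}. For independent and identically distributed innovations this is a rescaling that leaves $I_0$ unchanged. The condition then holds if $\log w_t^2$ has a density of at least $\kappa$ on $[-1,1]$. The value $\kappa=0.1$ covers Gaussian, $t_7$, $t_5$ and Cauchy innovations. Condition (C2) holds for any covariates if $s\ge1+p+q+|I_0|$, by taking $\lambda_j=1\{\phi_j>0\}$. If the relevant covariates take values in $[\underline x,\overline x]\subset(0,\infty)$, it also holds with $s=1+p+q+\overline x/\underline x$, however many they are. Condition (C3) holds for large $n$ in every fixed model with all $\beta_j\le1$.

Let $\ell(x)=\min\{1,\log^2x\}$, with $\ell(0)=\ell(\infty)=1$ and $0/0=1$. For nonnegative sequences $g,g'$ put
\[
\Dist(g,g')=\frac1n\sum_{t=1}^n\ell(g_t/g_t').
\]
The square root of $\Dist$ is a metric, and $\ell(g_t/g_t')$ is within constant factors of the squared Hellinger distance between $N(0,g_t)$ and $N(0,g'_t)$. Let $\M_k$ be the set of volatility paths allowed by $H_0^k:\gamma_k=0$. These are the paths $g_t=\phi'^T\vZ_t(b)$ with $b\in[0,1]^q$, $\phi'\ge0$, and coefficient zero on covariate $k$. The \emph{strength} of covariate $k$ is the random variable
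\[
\Delta_k=\inf_{g\in\M_k}\Dist(g,\sigma^2).
\]
Thus $n\Delta_k$ plays the role of the noncentrality of a test of $H_0^k$ that respects the sign constraints.

Let $H$ be the Huber function, equal to $x^2/2$ for $|x|\le1$ and to $|x|-1/2$ otherwise. We shall use the elementary inequalities, valid for $x\ge0$,
\begin{equation}\label{elem}
\sqrt{\ell(x)}\le1.6\,|x-1|,\qquad \ell(x)\le3\min\{1,(x-1)^2\},\qquad H(x-1)\le|x-1|\sqrt{\ell(x)} .
\end{equation}
Write $\sgn x=1$ for $x>0$ and $\sgn x=-1$ otherwise. By (C1), for every $\F_{t-1}$-measurable $h>0$,
\begin{equation}\label{drift}
\sgn(\sigma_t^2-h)\,E[\sgn(\varepsilon_t^2-h)\mid\F_{t-1}]\ge2\kappa\sqrt{\ell(\sigma_t^2/h)}\quad\text{on }\{\sigma_t^2\ne h\}.
\end{equation}

We now define the procedure. Let $\mathcal B$ be the set of $b\in[0,1]^q$ with entries in $\{0\}\cup\{e^{-i/n^2}:i=0,\dots,n^3\}$. An \emph{atom} is a triple $a=(j,c,b)$ with $j\le D$, $c\in\{2^i:i=-2n,\dots,2n\}$ and $b\in\mathcal B$. Its path is $x_{t,a}=cZ_{t,j}(b)$. There are $N=D(4n+1)(n^3+2)^q$ atoms. For a level $\xi\in(0,1)$ put
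\[
L=\log(nN/\xi),\qquad\eta=\sqrt{sL/n}.
\]
Note that $1\le L=O(\log(dn/\xi))$. If $\eta>\kappa/48$, nothing is selected. Otherwise we take three steps.

\medskip\noindent\emph{Step 1: forecasts.} Start from the weights $u_{1,a}=1/N$. For $t=1,\dots,n$ set
\[
\hat h_t=\min\Big\{h\ge2^{-n-1}:\sum_au_{t,a}\min\{x_{t,a}/h,8\}\le1\Big\},\qquad f_{t,a}=\min\{x_{t,a}/\hat h_t,8\},
\]
\[
z_t=\sgn(\varepsilon_t^2-\hat h_t),\qquad u_{t+1,a}=u_{t,a}(1+\eta z_tf_{t,a}).
\]

\noindent\emph{Step 2: trimming.} Let $C_a=\{t:x_{t,a}>8\hat h_t\}$ be the set of dates at which atom $a$ is capped. Start from $u'_{1,a}=1/N$, and for $t=1,\dots,n$ set
\[
U_t=\sum_{a:\,t\in C_a}u'_{t,a},\qquad z_t'=\sgn(\varepsilon_t^2-8\hat h_t),\qquad
u'_{t+1,a}=u'_{t,a}\Big(1+\frac\kappa9\,\frac{(z_t'+\kappa)1\{t\in C_a\}}{\max\{U_t,1\}}\Big).
\]
Set aside the dates in $A=\{t:U_t>1\}$. Call an atom \emph{admissible} if $|C_a\setminus A|\le22L/\kappa^2$.

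\medskip\noindent\emph{Step 3: tests.} Let $V_{k,b}$ be the set of vectors $v\ge0$ with $\sum_av_a\le4s$ that are supported on admissible atoms having third component $b$ and not involving covariate $k$. With $f_t=(f_{t,a})_a$, define
\[
T_k=\min_{b\in\mathcal B}\ \min_{v\in V_{k,b}}\ \frac1n\sum_{t\notin A}H(v^Tf_t-1),\qquad
\hat I=\{k:T_k>81\eta/\kappa\}.
\]

The proofs allow $T_k$ to be replaced by the value at any feasible point that is within $\eta$ of the minimum. Each inner problem minimizes a smooth convex function over a simplex, and $0\le v^Tf_t\le32s$. By (F2), this accuracy is reached in $O(s^2/\eta)$ iterations. The sum defining $\hat h_t$ is piecewise linear in $1/h$, so $\hat h_t$ is found by sorting. Since $s\le n$, the whole procedure takes a number of operations polynomial in $n$ and $d$.

In Lemmas~\ref{lem.rep}--\ref{lem.round} we assume (C1)--(C3) and $\eta\le\kappa/48$. This implies $\eta\le1/96$ and $D\le2^n$. We write $r_t=\sigma_t^2/\hat h_t$ and use repeatedly that $sL=n\eta^2$. Lemma~\ref{lem.rep} shows that capping preserves the direction of the forecast error. Lemmas~\ref{lem.forecast} and~\ref{lem.trim} analyze the first two steps. Lemma~\ref{lem.round} converts a small value of $T_k$ into an actual GARCH-X volatility that omits covariate $k$.

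\begin{lemma}\label{lem.rep}
There are a nonrandom $v^*\ge0$ with $\sum_av^*_a\le4s$ and a predictable sequence $\rho_t\le32s$ with the following properties.
\begin{enumerate}
\item[a)] The support of $v^*$ consists of one atom $(j,c_j,b^*)$ for each $j$ with $\phi_j>0$, with a common $b^*$. These atoms satisfy $x_{t,a}\le\sigma_t^2$ for all $t$.
\item[b)] $\rho_t=r_t$ if $r_t\le8$, and $\rho_t\ge8$ otherwise.
\item[c)] $v^{*T}f_t\le\rho_t$ for all $t$, and $\sum_t(\rho_t-v^{*T}f_t)\le n\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replace $\lambda_j$ by $\min\{1,\max\{\lambda_j,1/D\}\}$. The inequalities $\phi_jZ_{t,j}(\beta)\le\lambda_j\sigma_t^2$ remain true, and now $\sum_j\lambda_j\le2s$. If $\phi_j>0$, let $c_j$ be the power of two for which $v_j:=\phi_j/c_j\in[\lambda_j,2\lambda_j)$. By (C3), $2^{-2n}\le c_j\le2^{2n}$. Moreover $\sum_jv_j\le4s$ and $c_jZ_{t,j}(\beta)\le\sigma_t^2$.

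Choose $b^*\in\mathcal B$ with $b^*_i\le\beta_i\le e^{1/n^2}b^*_i$ for all $i$. As a function of $b$, $Z_{t,j}(b)$ is a polynomial of degree less than $n$ with nonnegative coefficients. Hence
\begin{equation}\label{grid}
e^{-1/n}Z_{t,j}(\beta)\le Z_{t,j}(b^*)\le Z_{t,j}(\beta).
\end{equation}
Let $v^*$ give weight $v_j$ to the atom $(j,c_j,b^*)$. This proves a).

Put $y_j=c_jZ_{t,j}(\beta)/\hat h_t$ and $\rho_t=\sum_jv_j\min\{y_j,8\}$. We have $y_j\le r_t$ and $\sum_jv_jy_j=r_t$. If $r_t\le8$, no term is capped. If $r_t>8$, then $\min\{y_j,8\}\ge8y_j/r_t$. This proves b). Finally, (\ref{grid}) gives $0\le\rho_t-v^{*T}f_t\le32s/n\le32\eta^2\le\eta$.
\end{proof}

\begin{lemma}\label{lem.forecast}
With probability at least $1-e^{-L}$,
\[
\frac1n\sum_tH(v^{*T}f_t-1)\le\frac{80\eta}\kappa\qquad\text{and}\qquad\Dist(\hat h,\sigma^2)\le\frac{160\eta}\kappa .
\]
\end{lemma}

\begin{proof}
By construction $0\le u_t^Tf_t\le1$. The total weight $\sum_au_{n+1,a}=1+\eta\sum_tz_tu_t^Tf_t$ therefore lies in $[0,n]$. The lower bound gives $-\sum_tz_tu_t^Tf_t\le1/\eta\le n\eta$. The upper bound, together with $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, gives for every atom
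\[
L\ge\log\frac{u_{n+1,a}}{u_{1,a}}\ge\eta\sum_tz_tf_{t,a}-8\eta^2\sum_tf_{t,a}.
\]
Multiply by $v^*_a/\eta$ and sum over $a$. With $G_t=\rho_t-u_t^Tf_t$ and $R=\sum_t\max\{\rho_t,1\}$, Lemma~\ref{lem.rep}c) then yields
\begin{equation}\label{regret}
\sum_tz_tG_t\le6n\eta+8\eta R .
\end{equation}

Either $u_t^Tf_t=1$, or $\hat h_t=2^{-n-1}$, in which case $r_t\ge2$ by (C3). By Lemma~\ref{lem.rep}b), in both cases $G_t$ has the sign of $r_t-1$ and $|G_t|\ge|\rho_t-1|$, with $G_t=0$ if $r_t=1$. Also $\ell(\rho_t)=\ell(r_t)$. Put $Q=\sum_t|G_t|\sqrt{\ell(\rho_t)}$. By (\ref{drift}), $\sum_tG_tE(z_t\mid\F_{t-1})\ge2\kappa Q$. Since $G_t^2\le32s\max\{\rho_t,1\}$, fact (F1) with $\lambda=\eta/s$ and $u=L$ shows that, with probability at least $1-e^{-L}$,
\[
\sum_tz_tG_t\ge2\kappa Q-16\eta R-n\eta .
\]
If $\rho_t>e$, then $|G_t|\sqrt{\ell(\rho_t)}\ge\rho_t/2$. Hence $R\le3n+2Q$. Comparing with (\ref{regret}), we obtain $2\kappa Q\le79n\eta+48\eta Q$, so that $Q\le79n\eta/\kappa$.

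By (\ref{elem}), $\sum_t\ell(r_t)\le2Q$ and $\sum_tH(\rho_t-1)\le Q$. As $H$ is 1-Lipschitz, Lemma~\ref{lem.rep}c) completes the proof.
\end{proof}

\begin{lemma}\label{lem.trim}
With probability at least $1-\xi$, the conclusions of Lemma~\ref{lem.forecast} hold, $|A|\le650n\eta/\kappa^2$, and every atom in the support of $v^*$ is admissible.
\end{lemma}

\begin{proof}
Put $\bar U_t=\min\{U_t,1\}$ and $W=\sum_t\bar U_t\ge|A|$. The total weight
\[
\sum_au'_{n+1,a}=1+\frac\kappa9\sum_t(z'_t+\kappa)\bar U_t
\]
lies in $[0,n]$. If $r_t\le e$, then $\sigma_t^2/(8\hat h_t)<1/e$, and (\ref{drift}) gives $E(z_t'\mid\F_{t-1})\le-2\kappa$. If $r_t>e$, then $\ell(r_t)=1$. In both cases $E(z'_t+\kappa\mid\F_{t-1})\le-\kappa+2\ell(r_t)$. Apply (F1) to the coefficients $-\bar U_t$, with $\lambda=\kappa$. With probability at least $1-e^{-L}$,
\[
-\frac9\kappa\le\sum_t(z_t'+\kappa)\bar U_t\le-\frac\kappa2W+2n\Dist(\hat h,\sigma^2)+\frac L\kappa .
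\]
Since $9+L\le n\eta$, Lemma~\ref{lem.forecast} gives $W\le650n\eta/\kappa^2$.

Now let $v_a^*>0$. Put $o_t=1\{t\in C_a\}/\max\{U_t,1\}$ and $W_a=\sum_to_t\ge|C_a\setminus A|$. If $t\in C_a$, then $\sigma_t^2\ge x_{t,a}>8\hat h_t$, so $E(z_t'\mid\F_{t-1})\ge0$. By (F1) with $\lambda=\kappa/2$, we have $\sum_to_tz_t'\ge-\kappa W_a/4-2L/\kappa$ with probability at least $1-e^{-L}$. In that case
\[
L\ge\log\frac{u'_{n+1,a}}{u'_{1,a}}\ge\frac\kappa9\sum_to_t(z_t'+\kappa)-\frac{\kappa^2}{36}W_a\ge\frac{\kappa^2}{18}W_a-\frac29L,
\]
so $W_a\le22L/\kappa^2$. The total probability of failure is at most $(D+2)e^{-L}\le\xi$.
\end{proof}

Let $m_1=\lceil s/\eta\rceil$, so that $m_1L\le2n\eta$. Let $\M_k^*$ consist of the paths equal to $4s/m_1$ times a sum of at most $m_1$ atom paths, with repetitions allowed, whose atoms share the same $b$ and do not involve covariate $k$. This is a subset of $\M_k$ indexed by a nonrandom set of at most $(N+1)^{m_1}$ elements. Put
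\[
\Delta_k^*=\min_{g\in\M_k^*}\Dist(g,\sigma^2)\ \ge\ \Delta_k .
\]

\begin{lemma}\label{lem.round}
For every $b\in\mathcal B$ and $v\in V_{k,b}$ there is $g\in\M_k^*$ with
\[
\Dist(g,\hat h)\le\frac{|A|}n+\frac{92\eta}{\kappa^2}+\frac6n\sum_{t\notin A}H(v^Tf_t-1).
\]
\end{lemma}

\begin{proof}
Keep the data fixed. Draw $a_1,\dots,a_{m_1}$ independently, each equal to $a$ with probability $v_a/(4s)$, and with the remaining probability equal to a dummy atom whose path is zero. Put
\[
g_t=\frac{4s}{m_1}\sum_ix_{t,a_i},\qquad Y_t=\frac{4s}{m_1}\sum_if_{t,a_i}.
\]
Then $g_t/\hat h_t=Y_t$ unless $t\in\bigcup_iC_{a_i}$. By admissibility, at most $22m_1L/\kappa^2\le44n\eta/\kappa^2$ such dates lie outside $A$.

We have $EY_t=v^Tf_t$ and $\operatorname{Var}Y_t\le32\eta\,v^Tf_t$. Considering separately the cases $|v^Tf_t-1|\le1$ and $|v^Tf_t-1|>1$, we find
\[
E\min\{1,(Y_t-1)^2\}\le2H(v^Tf_t-1)+64\eta .
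\]
By (\ref{elem}), $E\ell(Y_t)\le6H(v^Tf_t-1)+48\eta/\kappa^2$. The stated bound therefore holds on average over the draws, and hence for one of them.
\end{proof}

\begin{theorem}\label{thm.poly}
Assume (C1)--(C3), with $p,q$ fixed. The set $\hat I$ is computed in time polynomial in $n$ and $d$, and with probability at least $1-\xi$,
\[
\Big\{k:\ \Delta_k>\frac{2200}{\kappa^2}\sqrt{\frac{sL}n}\Big\}\ \subseteq\ \hat I\ \subseteq\ I_0 .
\]
In particular, the familywise error rate and the false discovery rate are at most $\xi$. The statement remains true with $\Delta_k^*$ in place of $\Delta_k$.
\end{theorem}

\begin{proof}
If $\eta>\kappa/48$, the set on the left is empty, because $\Delta_k\le\Delta_k^*\le1$. Otherwise, work on the event of Lemma~\ref{lem.trim}. If $k\notin I_0$, then $v^*\in V_{k,b^*}$. The exact minimum is thus at most $80\eta/\kappa$, the computed one is at most $81\eta/\kappa$, and $k\notin\hat I$.

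Conversely, suppose that $k\notin\hat I$. Lemma~\ref{lem.round} gives $g\in\M^*_k$ with $\Dist(g,\hat h)\le(650+92+243)\eta/\kappa^2$. Hence
\[
\Delta_k\le\Delta_k^*\le2\Dist(g,\hat h)+2\Dist(\hat h,\sigma^2)\le2130\,\eta/\kappa^2 .\qedhere
\]
\end{proof}

\section{The Statistical Threshold}\label{sec.stat}

We now drop the restriction on computing time. A search over subsets improves the order $(sL/n)^{1/2}$ of Theorem~\ref{thm.poly} to $(sL/n)^{2/3}$.

\begin{theorem}\label{thm.search}
There is a constant $C_0$, depending only on $p$ and $q$, and a selection rule $\tilde I$ such that, under (C1)--(C3),
\[
P\Big(\tilde I\ne I_0,\ \min_{k\in I_0}\Delta_k\ge\underline\Delta\Big)\le\xi,\qquad\text{where }\ \underline\Delta=C_0\Big(\frac{sL}{\kappa^2n}\Big)^{2/3}.
\]
\end{theorem}

\begin{proof}
If $\underline\Delta>1$, take $\tilde I=\emptyset$. Suppose that $\underline\Delta\le1$. Let $j$ be the coordinate of $\vZ_t$ that carries covariate $k$. Deleting this term multiplies $\sigma_t^2$ by a factor in $[1-\lambda_j,1]$, so $\Delta_k\le3\lambda_j^2$ by (\ref{elem}). By (C2), the event in the theorem has probability zero unless $|I_0|\le s\sqrt{3/\underline\Delta}$. We may therefore assume that $\phi$ has at most $m_0=1+p+q+\lfloor s\sqrt{3/\underline\Delta}\rfloor$ nonzero entries.

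Let $\mathcal G$ be the family of paths $\phi'^T\vZ_t(b)$ with $b\in\mathcal B$, where $\phi'$ has at most $m_0$ nonzero entries, including the intercept, and each of them is of the form $e^{i/n}$ with $i$ an integer and $|i|\le n^2$. Then $|\mathcal G|\le(nN)^{m_0+1}$. By (C3) and (\ref{grid}), a member $g^*$ with nonrandom parameters satisfies $|\log(g^*_t/\sigma_t^2)|\le2/n$ for all $t$. For $g,g'\in\mathcal G$ define
\[
S(g,g')=\sum_t\psi_t\,\sgn\big(\varepsilon_t^2-\sqrt{g_tg_t'}\big),
\]
where $\psi_t$ is $\log(g_t'/g_t)$ truncated to $[-1,1]$. Note that $S(g',g)=-S(g,g')$ and $\sum_t\psi_t^2=n\Dist(g,g')$. Let $\hat g$ minimize $\max_{g'\in\mathcal G}S(g,g')$ over $g\in\mathcal G$.

Take $g'=g^*$. If $|\psi_t|\ge8/n$, then $\log(\sigma_t^2/\sqrt{g_tg_t^*})$ has the sign of $\psi_t$ and modulus at least $|\psi_t|/4$. By (\ref{drift}), the $t$-th term of $S$ then has conditional mean at least $\kappa\psi_t^2/2$. If $|\psi_t|<8/n$, its conditional mean is at least $\kappa\psi_t^2/2-10/n$. Apply (F1) with $\lambda=\kappa/2$ and $u=(m_0+1)L$, and take a union bound. With probability at least $1-\xi$, for all $g\in\mathcal G$,
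\[
S(g,g^*)\ge\frac{\kappa n}4\Dist(g,g^*)-E_0,\qquad E_0=10+\frac{2(m_0+1)L}\kappa .
\]
By antisymmetry $\max_{g'}S(g^*,g')\le E_0$. Hence $S(\hat g,g^*)\le E_0$ and $\Dist(\hat g,g^*)\le8E_0/(\kappa n)$. It follows that, for some $C_1=C_1(p,q)$,
\[
\Dist(\hat g,\sigma^2)\le\frac{C_1sL}{\kappa^2n\sqrt{\underline\Delta}}=C_1C_0^{-3/2}\underline\Delta<\frac{\underline\Delta}4
\]
if $C_0$ is large enough. Let $\tilde I=\{k:\inf_{g\in\M_k}\Dist(g,\hat g)>\underline\Delta/4\}$. If $k\notin I_0$, then $\sigma^2\in\M_k$ and $k\notin\tilde I$. If $\Delta_k\ge\underline\Delta$, the triangle inequality for $\sqrt{\Dist}$ gives $k\in\tilde I$.
\end{proof}

To state the lower bounds, fix $p,q\ge0$, $s\ge4$, $0<\kappa\le0.1$ and $c_0\ge1$. Let $\mathcal P_n$ be the class of all models (\ref{model}) that satisfy (C1)--(C3) with $d\le n^{c_0}$. For a possibly randomized selection rule $\check I$ define
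\[
R_n(\check I,\tau)=\sup_{P\in\mathcal P_n}P\Big(\check I\ne I_0,\ \min_{k\in I_0}\Delta_k\ge n^{-\tau}\Big).
\]
With $\xi=1/n$, Theorems~\ref{thm.poly} and~\ref{thm.search} show that $R_n(\hat I,\tau)\to0$ for $\tau<1/2$ and that $R_n(\tilde I,\tau)\to0$ for $\tau<2/3$.

Both lower bounds use the following embedding of a static regression. Let $n_0=p+q+2$ and $n'=\lfloor n/n_0\rfloor$. Take a matrix $\XX\in[1/2,3/2]^{n'\times d}$ with $d\le n$, and a vector $\gamma$ that is uniform on its support and sums to one. Put $h=\XX\gamma$ and
\[
\Delta_k^0=\min\big\{\|h-\XX\gamma'\|^2/n':\ \gamma'\ge0,\ \gamma'_k=0\big\},
\]
where $\|\cdot\|$ is the Euclidean norm. The \emph{embedded model} has $\omega=n^{-3}$, all $\alpha_i$, $\beta_j$ and initial returns equal to zero, and independent Gaussian innovations scaled to satisfy (C1). At the \emph{active} date $t=n_0i$, the vector $\vX_{t-1}$ is the $i$-th row of $\XX$. At all other dates it is zero. For large $n$ this model belongs to $\mathcal P_n$, since (C2) holds with $\lambda_j=1$ for the intercept and $\lambda_j=3\gamma_k$ for covariate $k$.

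\begin{lemma}\label{lem.embed}
There are constants $c,C>0$, depending only on $p$ and $q$, such that $\Delta_k\ge c\Delta_k^0-Cn^{-4}$ for all $k$, with probability tending to one uniformly over the embedded models.
\end{lemma}

\begin{proof}
Work on the event that $n^{-3}\le w_t^2\le n$ for all $t$, whose probability tends to one. Let $g\in\M_k$ have coefficients $\omega',\alpha',b,\gamma'$, and put $\Delta=\Dist(g,\sigma^2)$. We show that $\Delta_k^0=O(\Delta+n^{-4})$. Since $\Delta_k^0\le9/4$, we may assume that $\Delta\le1/(8n_0)$.

Call block $i$, made of the dates $n_0(i-1)+1,\dots,n_0i$, \emph{good} if $\ell(g_t/\sigma_t^2)<1$ at all its dates. At most $n\Delta\le n'/4$ blocks are not good, so two consecutive blocks $i$ and $i+1$ are good. At the inactive dates of block $i+1$ we have $g_t\le e\omega$. As $\varepsilon^2_{n_0i}\ge n^{-3}/2$, this forces $\omega'\le e\omega$ and $\alpha'_j\le2e$ for all $j$. At the active date of block $i$ we have $g_t\le2e$. Hence $\sum_l\gamma_l'\le4e$, and all entries of $h'=\XX\gamma'$ are at most $6e$.

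Now let $i$ be any good block. All the lagged dates that enter $g_{n_0i}$ are inactive dates of the same block. Therefore $g_{n_0i}=h'_i+O(n^{-2})$, and
\[
(h_i-h_i')^2=O\big(\ell(g_{n_0i}/\sigma_{n_0i}^2)+n^{-4}\big).
\]
Each of the other blocks contributes $O(1)$ to $\|h-h'\|^2$. Summing over blocks proves the claim.
\end{proof}

We next construct many supports whose volatilities are close to one another, although in each of them every covariate is indispensable. Fix a large integer $J\ge400$. By (F3), there is a binary linear code $\mathcal C_0\subset\{0,1\}^J$ of dimension at least $J/2$ in which distinct words differ in at least $J/10$ places. Let $r\ge3$ and $M=J^r$. The grid $\{1,\dots,J\}^r$ has $rM/J$ axis-parallel lines. Write $\Lambda(i,j)$ for the line through the point $i$ in direction $j$. Let $\mathcal C$ be the set of binary arrays on the grid whose restriction to every line belongs to $\mathcal C_0$. By (F3), $\log_2|\mathcal C|\ge M/2^r$.

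There is one covariate for each pair $(\Lambda,c)$ of a line and a word $c\in\mathcal C_0$, the letters of $c$ being indexed by the points of $\Lambda$. For $\mu\in\mathbb R^d$ define
\[
m_\Lambda=\sum_c\mu_{\Lambda,c},\qquad y_i^j=\sum_c(-1)^{c_i}\mu_{\Lambda(i,j),c},
\]
\[
\Phi\mu=\Big((m_\Lambda)_\Lambda,\ (y_i^{j+1}-y_i^j)_{i,j},\ (M^{-1/2}y_i^j)_{i,j}\Big),
\]
where $j+1$ is taken modulo $r$. The matrix $\Phi$ has at most $3rM$ rows. Each of its columns has at most $4J$ nonzero entries, all in $[-1,1]$.

For $x\in\mathcal C$ let $\mu^x_{\Lambda,c}=1\{c=x|_\Lambda\}$. At $\mu=\mu^x$ we have $m_\Lambda=1$ and $y_i^j=(-1)^{x_i}$. Consequently
\begin{equation}\label{close}
\|\Phi(\mu^x-\mu^{x'})\|^2\le4r\qquad\text{for all }x,x'\in\mathcal C .
\end{equation}

\begin{lemma}\label{lem.code}
Let $x\in\mathcal C$, and let $\mu\ge0$ vanish at some coordinate where $\mu^x$ equals one. Then $\|\Phi(\mu-\mu^x)\|\ge10^{-r}/2$.
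\end{lemma}

\begin{proof}
Write $\mathcal E=\|\Phi(\mu-\mu^x)\|$, and let $\Lambda_0$ be the line of the vanishing coordinate. By cyclic symmetry we may assume that it has direction $1$. The mass that disagrees with $x$ at the point $i$, seen from direction $j$, is
\[
e_i^j=\sum_{c:\,c_i\ne x_i}\mu_{\Lambda(i,j),c}=\tfrac12\big(m_{\Lambda(i,j)}-(-1)^{x_i}y_i^j\big)\ge0 .
\]
Each line contains $J$ points. The definition of $\Phi$ therefore gives, for the vectors $e^j=(e^j_i)_i$,
\begin{equation}\label{soft}
\|e^{j+1}-e^j\|\le2\sqrt J\,\mathcal E,\qquad\|e^r\|\le\tfrac12(\sqrt J+\sqrt M)\,\mathcal E\le\sqrt M\,\mathcal E .
\end{equation}

Put $\theta=J/10$. On a line $\Lambda$ of direction $j$, every word other than $x|_\Lambda$ disagrees with $x$ in at least $\theta$ places. Since $\mu\ge0$,
\begin{equation}\label{expand}
\sum_{i\in\Lambda}e_i^j\ge\theta\sum_{c\ne x|_\Lambda}\mu_{\Lambda,c}\ge\theta\max_{i\in\Lambda}e_i^j .
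\end{equation}
Let $F_j$ be the subgrid that contains $\Lambda_0$ and is spanned by the directions $1,\dots,j$, and put $W_j=\sum_{i\in F_j}e_i^j$. The first inequality in (\ref{expand}) gives $W_1\ge\theta m_{\Lambda_0}\ge\theta(1-\mathcal E)$. The set $F_{j+1}$ is the disjoint union of the lines $\Lambda(i,j+1)$ with $i\in F_j$, and $|F_j|=J^j$. By (\ref{expand}), (\ref{soft}) and the Cauchy--Schwarz inequality,
\[
W_{j+1}\ge\theta\sum_{i\in F_j}e_i^{j+1}\ge\theta\big(W_j-2J^{(j+1)/2}\mathcal E\big).
\]
Divide by $\theta^{j+1}$ and iterate. As $10/\sqrt J\le1/2$,
\[
\frac{W_r}{\theta^r}\ge1-\mathcal E-2\sqrt J\,\mathcal E\sum_{j\ge1}\Big(\frac{10}{\sqrt J}\Big)^j\ge1-41\mathcal E .
\]
On the other hand, $W_r\le\sqrt M\|e^r\|\le M\mathcal E$ and $\theta^r=M/10^r$. Thus $1\le(41+10^r)\mathcal E$.
\end{proof}

\begin{theorem}\label{thm.lower}
For every $\tau>2/3$, $\ \inf_{\check I}R_n(\check I,\tau)\to1$, where the infimum is over all selection rules.
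\end{theorem}

\begin{proof}
Choose $J$ so large that $\tau_J:=\log(100J^2)/\log(J^3/4)<\min\{\tau,1\}$. Let $r$ be the least integer with $(J^3/4)^r\ge n$. Then $M=O(n^{0.4})$, so that $d\le n$ and $3rM<n'$ for large $n$.

Let $\mathbb H$ have entries $\cos(\pi l(i-1/2)/n')$, where $i=1,\dots,n'$ and $l=1,2,\dots$ runs over the rows of $\Phi$. Its columns are orthogonal to one another and to $\one$, and they have squared norm $n'/2$. Put
\[
\XX=\one\one^T+\frac{\mathbb H\Phi}{8J}\in[1/2,3/2]^{n'\times d},\qquad\gamma^x=\frac J{rM}\,\mu^x\quad(x\in\mathcal C),
\]
and let $P_x$ be the embedded model. Distinct words $x$ give distinct sets $I_0$. After projecting orthogonally to $\one$, Lemma~\ref{lem.code} shows that every relevant covariate satisfies
\[
\Delta_k^0\ge\frac{100^{-r}}{512\,r^2M^2}=n^{-\tau_J-o(1)} .
\]
By Lemma~\ref{lem.embed}, $P_x(\min_{k\in I_0}\Delta_k\ge n^{-\tau})\to1$ uniformly in $x$.

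For $v,v'\ge1/2$, the Kullback--Leibler divergence between $N(0,v)$ and $N(0,v')$ is at most $2(v-v')^2$. By (\ref{close}), the divergence between $P_x$ and $P_{x'}$ is therefore at most $n/M^2\le M/4^r$. Since $\log_2|\mathcal C|\ge M/2^r\to\infty$, Fano's inequality (F4) shows that $\max_xP_x(\check I\ne I_0)\to1$, uniformly over all rules.
\end{proof}

\section{The Computational Threshold}\label{sec.comp}

Consider the following testing problem, indexed by an integer $K\to\infty$. We observe $m$ independent vectors $z=(z_0,z_1,\dots,z_{K^2})$. Under the \emph{null law} they are standard Gaussian. Under the \emph{planted law}, a set $S\subset\{1,\dots,K^2\}$ of size $K$ and signs $(\chi_j)_{j\in S}$ are first drawn uniformly, and the vectors are then $N(0,I-\vartheta xx^T)$, where
\begin{equation}\label{spike}
x=(K+1)^{-1/2}\Big(-\mathbf e_0+\sum_{j\in S}\chi_j\mathbf e_j\Big)
\end{equation}
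and the $\mathbf e_j$ are the coordinate vectors.

\begin{description}
\item[(H)] Let $0<\delta\le0.1$, $m=\lceil K^{2-\delta}\rceil$ and $\vartheta=(K+1)/(K+2)$. No randomized polynomial-time test between the two laws has both error probabilities tending to zero.
\end{description}

This is a special case of Assumption 1.4 of \citet{BDT}, who support it by lower bounds for low-degree and statistical query algorithms; see also \citet{KKMR}. As is customary, we ignore rounding errors in algorithms that operate on real numbers.

We shall turn this problem into a selection problem. Replacing each $z$ by $\sqrt t\,z+\sqrt{1-t}\,z'$, with $z'$ an independent standard Gaussian vector, preserves the null law and changes $\vartheta$ to $t\vartheta$. We may thus lower $\vartheta$ so that
\[
\frac{\vartheta}{1-\vartheta}=\rho\,(K+1),\qquad\rho=K^{-2\delta}.
\]
The planted precision matrix is then $I+\rho(K+1)xx^T$. Condition on $S$ and the signs, and put $\bar z=K^{-1}\sum_{j\in S}\chi_jz_j$. The formulas for Gaussian conditioning give three facts.
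\begin{enumerate}
\item[(i)] Given $z_1,\dots,z_{K^2}$, we have $\sqrt{1+\rho}\,z_0\sim N(\varpi\bar z,1)$, where $\varpi=K\rho/\sqrt{1+\rho}$.
\item[(ii)] The covariance $\Sigma$ of $(\chi_jz_j)_{j\in S}$ satisfies $\Sigma^{-1}=I+\frac\rho{1+\rho}\one\one^T$. In particular $\operatorname{Var}\bar z\le2K^{-2+2\delta}$.
\item[(iii)] The coordinates $z_l$ with $l\notin S\cup\{0\}$ are standard Gaussian and independent of all the others.
\end{enumerate}

Let $\mathbf z_l\in\mathbb R^m$ collect the $m$ observations of coordinate $l$, and put $B_K=2\log K$. Define $d=2K^2$ covariates by
\[
\mathbf x_{l,\pm}=\one\pm\mathbf z_l/B_K,\qquad l=1,\dots,K^2 .
\]
Let $\XX$ be the matrix with these columns, each of its $m$ rows being repeated $T=\lceil K^{2-5\delta}\rceil$ times. Thus $n'=mT$, and we take $n=n_0n'\asymp K^{4-6\delta}$. Let $\gamma$ give weight $1/K$ to each covariate $(j,\chi_j)$ with $j\in S$. The entries of $h=\XX\gamma$ are the values of $1+\bar z/B_K$. Under the planted law, with probability tending to one, all $m$ observations satisfy
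\begin{equation}\label{bounded}
\max_{l\ge1}|z_l|\le\log K,\qquad|\bar z|\le K^{-1+\delta}\log K .
\end{equation}
The entries of $\XX$ then lie in $[1/2,3/2]$. Lemma~\ref{lem.sep} shows that every relevant covariate is strong. Lemma~\ref{lem.sim} shows that the returns can be simulated without knowing $S$.

\begin{lemma}\label{lem.sep}
Under the planted law, with probability tending to one, $\Delta_k^0\ge1/(7B_K^2K^2)$ for every relevant covariate $k$.
\end{lemma}

\begin{proof}
Repeating rows does not change $\Delta_k^0$, so we work with the $m$ distinct rows. Let $G$ be the $m\times K$ matrix with columns $\chi_l\mathbf z_l$, $l\in S$, and let $\tilde G$ be $G$ with its columns centered. The matrix $\tilde G^T\tilde G$ is Wishart with $m-1$ degrees of freedom and scale $\Sigma$. Since $K=o(m)$, fact (F5) shows that $\tilde G^T\tilde G\succeq(m/2)\Sigma$ with probability tending to one. Assume this, and that the entries of $G$ are at most $B_K/2$ in modulus.

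Fix $j\in S$. Put $\lambda=K^{-1+\delta}$ and
\[
y=\mathbf e_j+\lambda\one+\frac\lambda{B_Km}G^T\one\in\mathbb R^S,\qquad
\nu=\tilde G(\tilde G^T\tilde G)^{-1}y-\frac\lambda{B_Km}\one\in\mathbb R^m .
\]
Then $\one^T\nu=-\lambda/B_K$ and $G^T\nu=\mathbf e_j+\lambda\one$. The entries of $y-\mathbf e_j$ lie in $[\lambda/2,3\lambda/2]$. As $\lambda^2K\to0$ and $\rho\lambda^2K^2=1$, fact (ii) gives
\[
y^T\Sigma^{-1}y\le\|y\|^2+\rho(\one^Ty)^2\le13/4+o(1).
\]
Hence $\|\nu\|^2\le7/m$ for large $K$. The vector $\nu$ depends only on $G$. By (iii) and a union bound, with probability tending to one,
\[
|\nu^T\mathbf z_l|\le\sqrt{7/m}\,\log K\le\lambda\qquad\text{for all }j\in S,\ l\notin S .
\]

Now $B_K\nu^T\mathbf x_{l,\pm}=-\lambda\pm\nu^T\mathbf z_l$. This equals $1$ for the covariate $(j,\chi_j)$, equals $0$ for the other relevant covariates, and is at most $0$ for all remaining ones. Therefore $B_K\nu^Th=1/K$, whereas $\nu^Th'\le0$ for every nonnegative combination $h'$ of the covariates other than $(j,\chi_j)$. By the Cauchy--Schwarz inequality, $\|h-h'\|^2/m\ge1/(7B_K^2K^2)$.
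\end{proof}

\begin{lemma}\label{lem.sim}
From the $m$ observed vectors one can generate $Y_1,\dots,Y_{n'}$ in polynomial time so that the following holds under the planted law. Given $S$, the signs and $\XX$, and uniformly on the event (\ref{bounded}), the law of $(Y_i)$ is within $o(1)$ of $\bigotimes_iN(0,h_i)$ in total variation.
\end{lemma}

\begin{proof}
Each observed vector produces the $T$ variables of its repeated row. Draw independent standard Gaussian variables $\epsilon_1,\dots,\epsilon_T$, with average $\bar\epsilon$, and put
\[
\zeta_i=\sgn\Big(\sqrt{(1+\rho)/T}\,z_0+\epsilon_i-\bar\epsilon\Big).
\]
By (i), given $\XX$ the arguments are independent $N(y,1)$ with $y=\varpi\bar z/\sqrt T$. So the $\zeta_i$ are independent with mean $\sqrt{2/\pi}\,y\,(1+O(y^2))$. On the event (\ref{bounded}) we have $y^2\le1/K$ for large $K$, and $\mu:=\bar z/B_K$ satisfies $|\mu|\le K^{-1+\delta}$.

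Let $\varphi$ be the standard Gaussian density. Let $\psi(u)$ be $\min\{u^2,\log^2K\}$ minus its mean under $\varphi$, and put $\varrho=\sqrt{\pi T/8}/(\varpi B_K)=O(K^{-\delta/2})$. For large $K$ we have $|\varrho\psi|\le1/2$. Draw $Y_i$ from the density $\varphi\,(1+\varrho\zeta_i\psi)$. Rejection sampling does this within $K$ trials, except with probability exponentially small in $K$. Given $\XX$, the $Y_i$ are independent with density
\[
\tilde\varphi=\varphi\Big(1+\frac\mu2\big(1+O(1/K)\big)\psi\Big)\ge\frac\varphi2 .
\]

Let $\varphi_\mu$ be the $N(0,1+\mu)$ density. In $L^2(\varphi)$, the ratio $\varphi_\mu/\varphi$ has squared norm $(1-\mu^2)^{-1/2}$. Its projection on the span of $1$ and $u^2-1$ is $1+\frac\mu2(u^2-1)$, whose squared norm is $1+\mu^2/2$. The remainder thus has norm $O(\mu^2)$. Also $\psi-(u^2-1)$ has norm $O(1/K)$. It follows that
\[
\int\frac{(\varphi_\mu-\tilde\varphi)^2}{\tilde\varphi}\le2\int\frac{(\varphi_\mu-\tilde\varphi)^2}{\varphi}=O(\mu^4+\mu^2K^{-2})=O(K^{-4+4\delta}).
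\]
The left side bounds the Kullback--Leibler divergence. The divergence between the product laws is therefore $O(n'K^{-4+4\delta})=O(K^{-2\delta})$, and Pinsker's inequality completes the proof.
\end{proof}

\begin{theorem}\label{thm.hard}
Assume (H), and let $\tau>1/2$. No randomized selection rule $\check I$ that runs in time polynomial in $n$ and $d$ satisfies $R_n(\check I,\tau)\to0$.
\end{theorem}

\begin{proof}
Suppose that $\check I$ is such a rule, and choose $\delta\le0.1$ with $\tau(4-6\delta)>2$. From the observed vectors, form $\XX$ and the variables $Y_i$ of Lemma~\ref{lem.sim}. Place $Y_i$ at the $i$-th active date and zero at the other dates. Add independent $N(0,n^{-3})$ variables at all dates, and multiply by the known standard deviation of the embedded innovations. Run $\check I$ on these returns and the embedded covariates, stopping it at its polynomial time bound.

Declare the law planted if two conditions hold. First, the output has the form $\{(j,\hat\chi_j):j\in\hat S\}$ with $|\hat S|=K$. Second, the corresponding vector $\hat x$ in (\ref{spike}) satisfies $\sum(\hat x^Tz)^2\le m/2$, where the sum is over the $m$ observations.

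Under the null law, a fixed unit vector satisfies this inequality with probability $P(\chi^2_m\le m/2)\le e^{-m/16}$. There are at most $(2K^2)^K$ possible vectors $\hat x$, and $K\log K=o(m)$. So the test errs with probability $o(1)$.

Under the planted law, with probability tending to one, $\XX$ satisfies (\ref{bounded}) and the conclusion of Lemma~\ref{lem.sep}. For each such $\XX$, the embedded model belongs to $\mathcal P_n$. By Lemma~\ref{lem.embed} and the choice of $\delta$, it satisfies
\[
\min_{k\in I_0}\Delta_k\ge\frac{c}{7B_K^2K^2}-Cn^{-4}\ge n^{-\tau}
\]
with probability $1-o(1)$, uniformly in $\XX$. On data from this model, $\check I$ therefore equals $I_0$ with probability at least $1-R_n(\check I,\tau)-o(1)$. By Lemma~\ref{lem.sim}, the same is true on the simulated data. Thus $\hat x=x$ with probability tending to one. Finally, $\sum(x^Tz)^2$ has the law of $(1-\vartheta)\chi^2_m$ with $\vartheta\to1$, so it is at most $m/2$ with probability tending to one. Both error probabilities vanish, which contradicts (H).
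\end{proof}

\section{Application: Price Levels and Volatility Spillovers}\label{sec.app}

The strength of a covariate is defined by a minimum over competing models. When each relevant covariate receives a shock of its own, it can be replaced in Theorem~\ref{thm.poly} by a more familiar quantity, built from the share $\pi_{k,t}=\gamma_kX_{k,t-1}/\sigma_t^2$ of that covariate in the conditional variance.

\begin{description}
\item[(C4)] For $k\in I_0$ and $t\ge1$, the law of $\log X_{k,t}$ given $\F_{t-1}$, $\varepsilon_t$ and $(X_{j,t})_{j\ne k}$ has a density bounded by a constant $B\ge1$.
\end{description}

\begin{corollary}\label{cor.share}
Assume (C1)--(C4). With probability at least $1-2\xi$, the set $\hat I$ contains no irrelevant covariate, and it contains every $k$ with
\[
\frac1n\sum_{t=2}^n\pi_{k,t}^2>\frac{10^6B^2}{\kappa^2}\sqrt{\frac{sL}n}.
\]
In particular, suppose that $B$ and $\kappa$ are fixed, $\xi=1/n$, $s\log(dn)=o(n)$, and the minimum over $k\in I_0$ of the left side is bounded away from zero in probability. Then $P(\hat I=I_0)\to1$.
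\end{corollary}

\begin{proof}
We may assume that $\eta\le\kappa/48$. Fix $k\in I_0$, $g\in\M_k^*$ and $t\ge2$. Let $E'$ denote expectation given $\F_{t-2}$, $\varepsilon_{t-1}$ and $(X_{j,t-1})_{j\ne k}$. Under this conditioning, $g_t$ and $R=\sigma_t^2-\gamma_kX_{k,t-1}>0$ are constants, and $\sigma_t^2=R(1+e^Y)$, where $Y$ has a density bounded by $B$. Write $\ell_t=\ell(g_t/\sigma_t^2)$. We claim that
\begin{equation}\label{share}
E'\pi_{k,t}^2\le108B^2E'\ell_t .
\end{equation}

If $g_t\le R$, then $\log(\sigma_t^2/g_t)\ge-\log(1-\pi_{k,t})\ge\pi_{k,t}$, and the claim follows. Otherwise write $g_t=R(1+e^{y_0})$ and $\pi_0=1-R/g_t$. Then
\[
|\pi_{k,t}-\pi_0|=|R/g_t-R/\sigma_t^2|\le\sqrt{\ell_t}.
\]
With conditional probability at least $1/2$ we have $|Y-y_0|\ge1/(4B)$. The derivative of $\log(1+e^y)$ is at least $e^{-1/4}\pi_0$ for $y\ge y_0-1/4$. Hence $E'\ell_t\ge\pi_0^2/(53B^2)$, and (\ref{share}) follows from $\pi_{k,t}^2\le2\ell_t+2\pi_0^2$.

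Put $c=1/(432B^2)$. Since $\pi_{k,t}$ and $\ell_t$ lie in $[0,1]$, (\ref{share}) gives
\[
E'\exp(c\pi_{k,t}^2-\ell_t)\le1+2cE'\pi_{k,t}^2-\tfrac12E'\ell_t\le1 .
\]
The product of these exponentials over $t$ therefore has mean at most one. Apply Markov's inequality and take a union bound over the at most $d(N+1)^{m_1}\le\xi e^{(m_1+1)L}$ pairs $(k,g)$. As $(m_1+1)L\le3n\eta$, with probability at least $1-\xi$,
\[
\Delta_k^*\ge\frac cn\sum_{t=2}^n\pi_{k,t}^2-3\eta\qquad\text{for all }k\in I_0 .
\]
The last statement of Theorem~\ref{thm.poly} completes the proof.
\end{proof}

Condition (C4) holds if $\log\vX_t$ is an arbitrary predictable vector plus a Gaussian shock independent of $\F_{t-1}$ and $w_t$, provided that each relevant coordinate of the shock has a conditional variance, given the others, bounded away from zero. This includes independent log-autoregressive covariates of the kind simulated by \citet{ZS}. It also includes correlated geometric random walks, the usual model for the index and commodity prices in their empirical study.

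The condition holds as well when the covariates are the squared returns of $d$ other assets, with positive predictable volatilities and Gaussian or Student innovations that are independent across assets and of the past. Thus the sources of volatility spillovers to an asset can be identified in polynomial time when $s\log(dn)=o(n)$, provided that each has a nonvanishing mean squared share. The system need not be stationary.

\section{Conclusion}\label{sec.concl}

Under (C1)--(C3), tests of the individual coefficients of a GARCH-X model can be carried out in polynomial time, with finite-sample error control, for arbitrary nonnegative adapted covariates. Over the class $\mathcal P_n$ they recover the true model when all relevant strengths exceed $n^{-1/2+o(1)}$. Exhaustive search lowers this to $n^{-2/3+o(1)}$, and no method does better. Under the unproved assumption (H), the gap between these exponents is the worst-case price of working in polynomial time.

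These results concern orders of magnitude. The constants and the grid $\mathcal B$ are much too conservative for practical use, and we report no numerical experiments. We also leave open whether the bounds $s$ and $\kappa$ can be learned from the data, and what the exact dependence of the two thresholds on $s$ is.

\appendix
\section{Standard Results}

\begin{description}
\item[(F1)] Let $\zeta_t\in\{-1,1\}$ be adapted, let $c_t$ be predictable, and let $\lambda,u>0$ be constants. With probability at least $1-e^{-u}$,
\[
\sum_tc_t\zeta_t\ge\sum_tc_tE(\zeta_t\mid\F_{t-1})-\frac\lambda2\sum_tc_t^2-\frac u\lambda .
\]
This is Markov's inequality for the exponential supermartingale given by Hoeffding's lemma.

\item[(F2)] Let $F$ be convex and differentiable on a simplex, and suppose that its derivative along every segment in the simplex, parametrized by $[0,1]$, is $\Gamma$-Lipschitz. After $i\ge1$ Frank--Wolfe iterations, the value of $F$ exceeds its minimum by at most $2\Gamma/(i+2)$ \citep[Theorem 1]{Jaggi}. In Step 3 one can take $\Gamma=(32s)^2$.

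\item[(F3)] For all large $J$ there is a binary linear code of length $J$, dimension at least $J/2$ and minimum distance at least $J/10$. This is the Gilbert--Varshamov bound, since the binary entropy of $0.1$ is less than $1/2$. If a linear code has dimension $k_0$, the $r$-dimensional arrays whose axis-parallel lines all belong to it form its $r$-th tensor power, which has dimension $k_0^r$.

\item[(F4)] If $N_0\ge2$ probability laws have pairwise Kullback--Leibler divergences at most $\Gamma$, every rule for identifying the law has average error probability at least $1-(\Gamma+\log2)/\log N_0$. This is Fano's inequality.

\item[(F5)] The smallest singular value of an $m\times K$ standard Gaussian matrix, with $m\ge K$, is at least $\sqrt m-\sqrt K-t$ with probability at least $1-e^{-t^2/2}$ \citep[Theorem II.13]{DS}.
\end{description}

\end{document}
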